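# Decomposition of risk-sensitive safe sets for decoupled systems with correlated disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk-sensitive safe set contains the initial states from which the Conditional Value-at-Risk (CVaR) of the largest constraint violation can be kept below a threshold. Dynamic programs for these sets grow exponentially with the state dimension. This paper treats finite-horizon systems made of $n$ subsystems, each with its own dynamics, control, and bounded violation function. Disturbances are independent over time but may be correlated across subsystems. From one dynamic program per subsystem, we construct a set that lies inside the safe set at risk-sensitivity level $\alpha$. For pairwise independent disturbances, it also contains the safe set of the best centralized controller at level $\alpha-\alpha^2$, for every $n$ and every horizon. For any fixed disturbance law with non-degenerate marginals, we prove that the worst-case loss in level is $\alpha^{\lambda^*+o(1)}$ as $\alpha\to0$, where $\lambda^*$ is a hypercontractivity exponent of the law. The best decentralized controllers have the same worst-case exponent. For Gaussian disturbances with largest absolute correlation $\rho<1$, it equals $2/(1+\rho)$. Finally, under the Exponential Time Hypothesis, no polynomial-time algorithm improves on the order $\alpha^2$ for independent disturbances when $n$ is part of the input.

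## I. Introduction

Safety analysis by dynamic programming (DP), whether robust [3] or stochastic [4], is limited by the dimension of the state. A common remedy is to analyze subsystems and combine the results. If each subsystem has its own dynamics, control, and constraint, the classical criteria combine exactly. With separate bounded disturbances, the robust safe set is a product of subsystem safe sets. With mutually independent disturbances, the maximal probability of safety is a product of subsystem probabilities. Chen et al. [5] extend exact decomposition to certain overlapping deterministic subsystems. For stochastic networks, compositional methods [6] and risk allocation [7] provide sufficient conditions for safety.

The probability of safety ignores the size of a violation. Chapman et al. [1] therefore introduced *risk-sensitive safe sets*, which bound the largest violation along a trajectory on average over the worst fraction $\alpha$ of outcomes. They derived an under-approximation and named higher-dimensional systems as a direction for future work. Chapman, Fauß, and Smith [2] then characterized the sets exactly by adding the running maximum to the state, as Bäuerle and Ott [8] had added the accumulated cost. Both methods run DP on the full state space.

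Decomposition is harder for this criterion, because the optimal controller is centralized even when the subsystems are independent. Once one subsystem is bound to violate its constraint by some amount, the others can do so at no further cost, and they can use this freedom to avoid larger violations. Feedback may thus synchronize violations on purpose. A guarantee for decomposition must limit what any such coordination can gain.

The primary contribution of this paper is such a guarantee for dynamically decoupled subsystems (Theorem 1). Let $\mathcal S_\alpha^r$ be the safe set at level $\alpha$ and threshold $r$ under centralized, history-dependent control. We build a set $\mathcal U_\alpha^r$ from subsystem DPs and prove that

$$\mathcal S_{\alpha-\alpha^2}^r\subseteq\mathcal U_\alpha^r\subseteq\mathcal S_\alpha^r$$

when the disturbances are pairwise independent. For example, the set computed at level 1% lies between the exact safe sets at levels 0.99% and 1%, however many subsystems and time steps there are. The theorem also covers correlated disturbances that satisfy a hypercontractive inequality, with one more error term.

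The secondary contribution is to show that these rates are optimal. For every disturbance law with non-degenerate marginals, Theorem 2 identifies the exponent of the worst-case loss in level, both for our method and for the best decentralized controller. Theorem 3 shows, under the Exponential Time Hypothesis (ETH), that no polynomial-time method of any kind beats the order $\alpha^2$ for independent disturbances.

Several ingredients have precedents. The inclusion $\mathcal U_\alpha^r\subseteq\mathcal S_\alpha^r$ is the elementary half, and it uses the bound of Lai and Robbins for a maximum [9]. Without control, the near-independence of rare Gaussian events and the exponent $2/(1+\rho)$ are classical [10], [11]. Hypercontractivity is known to limit agreement between parties who do not communicate [14], [15]. Constant-factor gaps between local and joint policies for independent Markov decision processes are known in selection problems, where the selected values are maximized [12]. Our proof uses a moving threshold that resembles Weber's prevailing charge for bandits [13]. To our knowledge, the comparison with all centralized policies in Theorem 1 and the matching limits in Theorems 2 and 3 are new.

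*Organization.* Sec. II reviews CVaR and hypercontractivity. Sec. III proves the decomposition theorem, and Sec. IV establishes its limits. Sec. V evaluates the guarantee for two examples, and Sec. VI concludes. The Appendix contains the hardness proof.

## II. Background on CVaR and Hypercontractivity

We write $y^+=\max(y,0)$ and $y\vee z=\max(y,z)$. The CVaR of a bounded random cost $Y$ at level $\alpha\in(0,1]$ is

$$\mathrm{CVaR}_\alpha(Y):=\inf_{s\in\mathbb R}\Big(s+\tfrac1\alpha E\big[(Y-s)^+\big]\Big).\tag{1}$$

It equals the average of the upper $\alpha$-fraction of the quantiles of $Y$ [17]. In particular, it is non-increasing in $\alpha$, and

$$\mathrm{CVaR}_\alpha(Y)=E[Y]/\alpha\quad\text{if }Y\ge0\text{ and }P(Y>0)\le\alpha.\tag{2}$$

Next, let $D=(D^1,\dots,D^n)$ be a random element of a product $W=W_1\times\dots\times W_n$ of Borel spaces. Denote its law by $P_D$ and its marginals by $P_i$.

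**Definition 1 (Hypercontractivity Exponent).** A pair $(\theta,\theta')\in(0,1]^2$ is *admissible* for $(D^i,D^j)$ if

$$E\big[\phi(D^i)^{\theta}\psi(D^j)^{\theta'}\big]\le E[\phi(D^i)]^{\theta}\,E[\psi(D^j)]^{\theta'}\tag{3}$$

for all bounded Borel functions $\phi,\psi\ge0$. Let $\lambda_{ij}^*$ be the supremum of $\theta+\theta'$ over admissible pairs, and let $\lambda^*:=\min_{i<j}\lambda_{ij}^*$.

The pair $(\frac12,\frac12)$ is always admissible, so $1\le\lambda^*\le2$. We use three standard facts.

1. If $D^i$ and $D^j$ are independent, then $(1,1)$ is admissible.
2. If they are jointly Gaussian scalars with correlation $\rho\in(-1,1)$, then $(\theta,\theta')$ is admissible if and only if $(1/\theta-1)(1/\theta'-1)\ge\rho^2$ [18], [19]. Hence $\lambda_{ij}^*=2/(1+|\rho|)$, attained at $\theta=\theta'$.
3. Say that $D^i$ and $D^j$ *share an event* if some events $\{D^i\in B_i\}$ and $\{D^j\in B_j\}$ with probability in $(0,1)$ coincide almost surely. If $W_i$ and $W_j$ are finite and no event is shared, then $\lambda_{ij}^*>1$ [14].

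The third fact is usually stated as follows: for $p>1$, conditional expectation is a contraction from $L^q(P_j)$ to $L^p(P_i)$ for some $q\in[1,p)$. By Hölder's inequality, $(1-1/p,1/q)$ is then admissible.

## III. Decomposition-Based Risk-Sensitive Safety Analysis

A *decoupled system* consists of a horizon $T\in\mathbb N$ and $n$ subsystems

$$X_{t+1}^i=f_i(X_t^i,U_t^i,D_t^i),\qquad t=0,\dots,T-1.$$

Subsystem $i$ has a Borel state space $S_i$, a Borel control space $A_i$, and Borel dynamics $f_i$. The vectors $D_t=(D_t^1,\dots,D_t^n)$ are independent copies of $D$. The initial state is $x=(x_1,\dots,x_n)\in S:=\prod_iS_i$, and the control space is $\prod_iA_i$. Time-varying dynamics are included by storing the time in the state.

Let $\Pi$ be the class of Borel, randomized policies that may use the history of states and controls of the whole system. A policy is *decentralized* if each subsystem draws its control from a kernel that depends only on its own history of states and controls, using private randomization. We denote this subclass by $\Pi_{\rm dec}$. Allowing a shared random seed would not lower the optimal decentralized risk, because (1) is concave in the law of $Y$.

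### A. Risk-Sensitive Safe Sets

A bounded Borel function $g_i:S_i\to\mathbb R$ measures the constraint violation of subsystem $i$. Let $\bar g$ be a common upper bound for these functions, and define

$$G_i:=\max_{t=0,\dots,T}g_i(X_t^i),\qquad G:=\max_{i=1,\dots,n}G_i.$$

Thus $G$ is the cost of [1] for the violation function $x\mapsto\max_ig_i(x_i)$.

**Definition 2 (Safe Sets).** For $\alpha\in(0,1]$, let

$$R_\alpha^*(x):=\inf_{\pi\in\Pi}\mathrm{CVaR}_{\alpha,x}^\pi(G),\qquad R_\alpha^{\rm dec}(x):=\inf_{\pi\in\Pi_{\rm dec}}\mathrm{CVaR}_{\alpha,x}^\pi(G).$$

For $r\in\mathbb R$, the *risk-sensitive safe set* [1] is $\mathcal S_\alpha^r:=\{x:R_\alpha^*(x)\le r\}$. The *decentralized safe set* is $\mathcal D_\alpha^r:=\{x:R_\alpha^{\rm dec}(x)\le r\}$.

One might try to divide $\alpha$ among the subsystems and take the product of their safe sets. This is unsound. Let $\epsilon\in(0,\frac12)$, let $G_1\equiv1$, and let $G_2$ equal $1/\epsilon$ with probability $\epsilon^2$ and zero otherwise. Both costs have $\mathrm{CVaR}_\epsilon$ equal to 1, but $\mathrm{CVaR}_\alpha(G)\ge E[G]>1$ for every $\alpha$. Our construction instead gives all subsystems the same value of the parameter $s$ in (1).

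### B. Subsystem Dynamic Programs

For each subsystem, we use the running-maximum recursion of [2]:

$$\begin{aligned}J_T^i(x_i,z)&:=z\vee g_i(x_i),\\ J_t^i(x_i,z)&:=\inf_{u\in A_i}\int J_{t+1}^i\big(f_i(x_i,u,d),\,z\vee g_i(x_i)\big)\,P_i(\mathrm dd).\end{aligned}\tag{4}$$

These functions are lower semianalytic, and hence universally measurable. Finite-horizon DP theory [20, Chs. 7 and 8] gives

$$V_i(x_i,s):=J_0^i(x_i,s)-s=\inf_{\sigma}E_{x_i}^\sigma\big[(G_i-s)^+\big],\tag{5}$$

where $\sigma$ ranges over the policies of subsystem $i$ alone. Borel policies suffice in (5), since for a fixed initial state a universally measurable policy agrees almost surely with a Borel one.

By backward induction, the map $z\mapsto J_t^i(x_i,z)$ is non-decreasing, 1-Lipschitz, at least $z$, and equal to $z$ for $z\ge\bar g$. Its value is unchanged when $z$ is replaced by $z\vee g_i(x_i)$.

**Definition 3 (Decomposed Safe Set).** Let

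$$\hat R_\alpha(x):=\inf_{s\in\mathbb R}\Big(s+\frac1\alpha\sum_{i=1}^nV_i(x_i,s)\Big),\qquad\mathcal U_\alpha^r:=\{x:\hat R_\alpha(x)\le r\}.\tag{6}$$

One DP per subsystem determines $\mathcal U_\alpha^r$ for all $\alpha$ and $r$. Only the marginal disturbance laws enter the computation. Note that $\inf g_1\le\hat R_\alpha\le\bar g$.

### C. Two-Sided Approximation

The accuracy of (6) depends on the joint disturbance law through two numbers.

**Assumption 1 (Dependence Between Subsystems).** There are $\lambda\in(1,2]$, $\Delta\ge0$, and admissible pairs $(\theta_{ij},\theta_{ji})$ for $(D^i,D^j)$, $i<j$, such that the sums $\lambda_{ij}:=\theta_{ij}+\theta_{ji}$ satisfy

$$\lambda_{ij}\ge\lambda\quad\text{for all }i\ne j,\qquad\sum_{j\ne i}(2-\lambda_{ij})\le\Delta(2-\lambda)\quad\text{for all }i.$$

Pairwise independent disturbances satisfy the assumption with $\lambda=2$ and $\Delta=0$. If each $D^i$ is independent of all but $d$ of the other components, taken one at a time, then it holds with $\Delta=d$ and any $\lambda\in(1,\lambda^*)$. Our main result follows.

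**Theorem 1 (Decomposition of Safe Sets).** *For every decoupled system and every $\alpha\in(0,1]$, we have $R_\alpha^*\le R_\alpha^{\rm dec}\le\hat R_\alpha$. Suppose also that Assumption 1 holds and that*

$$\beta:=\alpha-\alpha^2-\frac{\Delta}{\lambda-1}\,\alpha^\lambda>0.\tag{7}$$

*Then $\hat R_\alpha\le R_\beta^*$. Consequently, for every $r\in\mathbb R$,*

$$\mathcal S_\beta^r\subseteq\mathcal U_\alpha^r\subseteq\mathcal D_\alpha^r\subseteq\mathcal S_\alpha^r.\tag{8}$$

The level $\beta$ does not depend on the horizon, the dynamics, or the range of the costs. The same DPs give both inner and outer approximations, since $\mathcal U_\beta^r\subseteq\mathcal S_\beta^r\subseteq\mathcal U_\alpha^r$. They also give a controller. A nearly minimizing $s$ in (6) is chosen once from the initial state, and each subsystem then follows a nearly optimal policy for (5) without communicating.

The proof rests on two lemmas. A centralized policy can make the costs $G_i$ strongly dependent. The first lemma extracts from each cost a part whose mean is the subsystem's optimal value, and shows that no policy can make these parts strongly dependent.

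**Lemma 1 (Unavoidable Excess).** *Fix $x\in S$, $\pi\in\Pi$, and $a\in\mathbb R$, and put $b_i(y):=(V_i(x_i,a)-V_i(x_i,y))^+$. There are random variables $L_1,\dots,L_n$ such that*

$$0\le L_i\le(G_i-a)^+,\qquad E_x^\pi[L_i]=V_i(x_i,a).\tag{9}$$

*Moreover, for all $y\in\mathbb R$, all $i\ne j$, and every admissible pair $(\theta,\theta')$ for $(D^i,D^j)$,*

$$E_x^\pi\big[L_i^\theta L_j^{\theta'}\mathbf 1\{G\le y\}\big]\le b_i(y)^\theta\,b_j(y)^{\theta'}.\tag{10}$$

*Proof.* Let $\mathcal F_t$ be the completed $\sigma$-algebra generated by all states and controls up to and including time $t$. Then $D_t$ is independent of $\mathcal F_t$. With $Z_t^i:=\max_{k\le t}g_i(X_k^i)$, define the random functions

$$\begin{aligned}v_t^i(y)&:=J_t^i(X_t^i,Z_t^i\vee y)-y,&&t\le T,\\ \bar v_t^i(y)&:=\int J_{t+1}^i\big(f_i(X_t^i,U_t^i,d),Z_t^i\vee y\big)P_i(\mathrm dd)-y,&&t<T.\end{aligned}$$

The recursion (4) and the properties listed after (5) imply three facts.

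- **(a)** Both functions are non-negative, continuous, non-increasing, and zero on $[\bar g,\infty)$. Also, $v_0^i(y)=V_i(x_i,y)$ and $v_T^i(y)=(G_i-y)^+$.
- **(b)** We have $v_{t+1}^i(y)=J_{t+1}^i(X_{t+1}^i,Z_t^i\vee y)-y$. So, given $\mathcal F_t$, the function $v_{t+1}^i$ depends only on $D_t^i$, and its conditional mean is $\bar v_t^i$.
- **(c)** We have $\bar v_t^i(y)\ge v_t^i(y)$ for all $y$, whichever control is applied.

We now raise a threshold just enough to cancel the increase in (c). Put $a_0^i:=a$, and define recursively

$$M_t^i:=v_t^i(a_t^i),\qquad a_{t+1}^i:=\min\{y\ge a_t^i:\bar v_t^i(y)\le M_t^i\}.$$

By (a), the minimum exists. By (c) and continuity, $\bar v_t^i(a_{t+1}^i)=M_t^i$. The new threshold is $\mathcal F_t$-measurable, because $a_{t+1}^i\le y$ exactly when $a_t^i\le y$ and $\bar v_t^i(y)\le M_t^i$. Hence (b) gives

$$E[M_{t+1}^i\mid\mathcal F_t]=\bar v_t^i(a_{t+1}^i)=M_t^i.$$

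Set $L_i:=M_T^i=(G_i-a_T^i)^+$. Since $a_T^i\ge a$ and $M^i$ is a bounded martingale, (9) holds.

To prove (10), fix $y$ and define

$$Q_t^i:=\big(M_t^i-v_t^i(y)\big)^+=v_t^i(a_t^i)-v_t^i(y\vee a_t^i),$$

where the equality holds because $v_t^i$ is non-increasing. By (b) and (c),

$$\begin{aligned}E[Q_{t+1}^i\mid\mathcal F_t]&=\bar v_t^i(a_{t+1}^i)-\bar v_t^i(y\vee a_{t+1}^i)\\&=\big(M_t^i-\bar v_t^i(y)\big)^+\le Q_t^i.\end{aligned}$$

Given $\mathcal F_t$, the variables $Q_{t+1}^i$ and $Q_{t+1}^j$ are bounded non-negative functions of $D_t^i$ and $D_t^j$, respectively. These functions agree almost everywhere with Borel functions, so (3) applies and yields

$$E\big[(Q_{t+1}^i)^\theta(Q_{t+1}^j)^{\theta'}\mid\mathcal F_t\big]\le(Q_t^i)^\theta(Q_t^j)^{\theta'}.$$

Thus $(Q_t^i)^\theta(Q_t^j)^{\theta'}$ is a non-negative supermartingale. Its initial value is $b_i(y)^\theta b_j(y)^{\theta'}$. On the event $\{G\le y\}$, we have $v_T^i(y)=v_T^j(y)=0$, so its final value is $L_i^\theta L_j^{\theta'}$. This proves (10). ∎

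The second lemma sums the pairwise bounds without introducing a factor of $n$.

**Lemma 2 (Sum over Pairs).** *Let Assumption 1 hold. If $p_1,\dots,p_n\ge0$ and $\sum_ip_i\le p$, then*

$$\sum_{i<j}p_i^{\theta_{ij}}p_j^{\theta_{ji}}\le F(p):=\frac{p^2}{2}+\frac{\Delta}{\lambda}p^\lambda.$$

*Proof.* Put $w_{ij}:=(2-\lambda_{ij})/(2-\lambda)\in(0,1]$ if $\lambda_{ij}<2$, and $w_{ij}:=0$ otherwise. We claim that

$$p_i^{\theta_{ij}}p_j^{\theta_{ji}}\le p_ip_j+\frac{w_{ij}}{\lambda}\big(p_i^\lambda+p_j^\lambda\big).\tag{11}$$

If $w_{ij}=0$, both exponents equal 1 and the claim is immediate. Otherwise, write $w=w_{ij}$, $c=1-(1-\theta_{ij})/w$, and $c'=1-(1-\theta_{ji})/w$. Then $c,c'\le1$ and $c+c'=\lambda>1$, so both are positive. Two applications of the weighted arithmetic-geometric mean inequality give

$$p_i^{\theta_{ij}}p_j^{\theta_{ji}}=(p_ip_j)^{1-w}\big(p_i^cp_j^{c'}\big)^w\le(1-w)p_ip_j+w\Big(\frac c\lambda p_i^\lambda+\frac{c'}\lambda p_j^\lambda\Big),$$

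which implies (11). Sum (11) over $i<j$, and use $\sum_{j\ne i}w_{ij}\le\Delta$ and $\sum_ip_i^\lambda\le p^\lambda$. ∎

*Proof of Theorem 1.* The inequality $R_\alpha^*\le R_\alpha^{\rm dec}$ holds because $\Pi_{\rm dec}\subseteq\Pi$. Given $s$ and $\epsilon>0$, let each subsystem use an $\epsilon$-optimal policy for (5). Since $(G-s)^+\le\sum_i(G_i-s)^+$,

$$R_\alpha^{\rm dec}(x)\le s+\frac1\alpha\sum_i\big(V_i(x_i,s)+\epsilon\big).$$

Hence $R_\alpha^{\rm dec}\le\hat R_\alpha$.

For the remaining inequality, fix $x$ and $\pi\in\Pi$. Write $r:=\hat R_\alpha(x)$ and $V(y):=\sum_iV_i(x_i,y)$. By (6),

$$V(y)\ge\alpha(r-y)^+\qquad\text{for all }y.\tag{12}$$

By (1), it suffices to show that $s+\beta^{-1}E_x^\pi[(G-s)^+]\ge r$ for every $s$. This is clear for $s\ge r$. Fix $s<r$, and put $h:=r-s$ and $H:=(G-s)^+$. We must prove that $E_x^\pi[H]\ge\beta h$.

The function $V$ is continuous, vanishes on $[\bar g,\infty)$, and satisfies $V(s)\ge\alpha h$. We can therefore choose $a\ge s$ with $V(a)=\alpha h$. Apply Lemma 1 with this $a$. Then $0\le L_i\le H$ and $\sum_iE_x^\pi[L_i]=\alpha h$.

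For $p\in[0,1]^n$, we have $\sum_ip_i-\sum_{i<j}p_ip_j\le1$. Indeed, the left side is affine in each coordinate and equals $k-\binom k2$ at a vertex with $k$ ones. If $H>0$, take $p_i=L_i/H$ and use $1/H=\int_H^\infty y^{-2}\mathrm dy$ to obtain

$$H\ge\sum_iL_i-\int_0^\infty\sum_{i<j}\frac{L_i}{y}\,\frac{L_j}{y}\,\mathbf 1\{G\le s+y\}\,\mathrm dy.\tag{13}$$

If $H=0$, then every $L_i$ vanishes and (13) still holds.

On the event $\{G\le s+y\}$, we have $L_i/y\le1$, and thus $L_i/y\le(L_i/y)^{\theta_{ij}}$. Take expectations in (13), and use Tonelli's theorem and (10):

$$E_x^\pi[H]\ge\alpha h-\int_0^\infty\sum_{i<j}\Big(\frac{b_i(s+y)}{y}\Big)^{\theta_{ij}}\Big(\frac{b_j(s+y)}{y}\Big)^{\theta_{ji}}\mathrm dy.\tag{14}$$

Every $V_i(x_i,\cdot)$ is non-increasing, so the differences that define the $b_i(s+y)$ have a common sign. By (12),

$$\sum_ib_i(s+y)=\big(\alpha h-V(s+y)\big)^+\le\alpha\min(y,h).$$

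By Lemma 2, the integrand in (14) is at most $F(\alpha\min(1,h/y))$. For $k>1$, we have $\int_0^\infty\min(1,h/y)^k\,\mathrm dy=hk/(k-1)$. Using this with $k=2$ and $k=\lambda$ gives

$$E_x^\pi[H]\ge h\Big(\alpha-\alpha^2-\frac{\Delta}{\lambda-1}\alpha^\lambda\Big)=\beta h.$$

Hence $\hat R_\alpha\le R_\beta^*$, and (8) follows by taking sub-level sets. ∎

**Remark 1 (Error in the Optimal Value).** If the $g_i$ are non-negative, then $\alpha R_\alpha^*$ is non-decreasing in $\alpha$. For pairwise independent disturbances and $\alpha<1$, Theorem 1 therefore gives $(1-\alpha)\hat R_\alpha\le R_\alpha^*\le\hat R_\alpha$.

**Remark 2 (Comparison with the Soft-Maximum Bound).** The under-approximation in [1] avoids the extra scalar state $z$, but it satisfies no analogue of the first inclusion in (8). Take $n=T=1$, zero initial violation, and $G$ Bernoulli with mean $p<\alpha<1$. For every value of its parameter $\gamma$, the bound of [1, Thm. 1] is

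$$\frac1\gamma\log\frac{2-p+pe^\gamma}{\alpha}\ge\max\Big(\frac1\gamma\log\frac1\alpha,\;1-\frac1\gamma\log\frac\alpha p\Big)\ge\frac{\log\alpha}{\log p}.$$

For any fixed $\beta>0$ and small $p$, this exceeds $\mathrm{CVaR}_\beta(G)=p/\beta$.

## IV. Limits of Decomposition

We now ask whether the loss in level can be reduced, either by a better decentralized controller or by a different efficient algorithm.

### A. The Exact Exponent

**Definition 4 (Worst-Case Loss in Level).** Fix $P_D$. Let $\delta_{\mathcal U}(\alpha)$ be the infimum of those $\delta\in[0,\alpha)$ such that $\mathcal S_{\alpha-\delta}^r\subseteq\mathcal U_\alpha^r$ for every $r$ and every decoupled system with disturbance law $P_D$. If there is no such $\delta$, put $\delta_{\mathcal U}(\alpha):=\alpha$. Define $\delta_{\mathcal D}(\alpha)$ in the same way, with $\mathcal D_\alpha^r$ in place of $\mathcal U_\alpha^r$.

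The worst case ranges over all state and control spaces, dynamics, bounded costs, and horizons. By Theorem 1, $\delta_{\mathcal D}(\alpha)\le\delta_{\mathcal U}(\alpha)\le\alpha$.

**Theorem 2 (Exact Exponent).** *Let $n\ge2$, and fix a law $P_D$ none of whose marginals is a point mass. Then*

$$\lim_{\alpha\to0}\frac{\log\delta_{\mathcal U}(\alpha)}{\log\alpha}=\lim_{\alpha\to0}\frac{\log\delta_{\mathcal D}(\alpha)}{\log\alpha}=\lambda^*.\tag{15}$$

*If the components of $D$ are pairwise independent, both losses are $\Theta(\alpha^2)$. If two components share an event, both are $\Theta(\alpha)$. The implied constants may depend on $P_D$.*

For finite disturbance spaces, Theorem 2 and the third fact in Sec. II give a dichotomy. The relative loss $\delta_{\mathcal U}(\alpha)/\alpha$ tends to zero if and only if no two components share an event. For Gaussian disturbances with largest absolute correlation $\rho<1$, the loss is $\alpha^{2/(1+\rho)+o(1)}$.

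We prove the theorem through two lemmas, both under its hypotheses. A *rectangle* is a pair of Borel sets $B_1\subseteq W_1^m$ and $B_2\subseteq W_2^m$, for some $m\in\mathbb N$. Let $p_i$ be the probability that $(D_0^i,\dots,D_{m-1}^i)\in B_i$, and let $q$ be the probability that both events occur. Concatenating rectangles in time multiplies each of $p_1$, $p_2$, and $q$.

The first lemma is a form of the known equivalence between hypercontractivity and small-set expansion (cf. [14], [19]). We include a proof of the version that we need.

**Lemma 3 (Correlated Rare Events).** *If $\lambda>\lambda_{12}^*$, then some rectangle satisfies $q>\max(p_1,p_2)^\lambda$.*

*Proof.* Suppose not. Consider the set of vectors

$$(\log q-\lambda\log p_1,\;\log q-\lambda\log p_2)$$

over all rectangles with $q>0$. This set is closed under addition and misses the open positive quadrant. Its convex hull misses that quadrant too. Otherwise, a convex combination with rational weights would lie in the quadrant, and an integer multiple of it would belong to the set.

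By separation, there is $w\in[0,1]$ such that $wv_1+(1-w)v_2\le0$ for every vector $v$ in the set. With $\theta:=w\lambda$ and $\theta':=(1-w)\lambda$, this reads

$$q\le p_1^\theta p_2^{\theta'}.\tag{16}$$

Taking $p_2=1$ and $p_1\in(0,1)$ shows that $\theta\le1$, and likewise $\theta'\le1$. Both are positive because $\lambda>1$. Inequality (16) also holds when $q=0$.

Let $\phi,\psi\ge0$ be Borel functions with at most $k$ values each. The products $\prod_{t<m}\phi(D_t^1)$ and $\prod_{t<m}\psi(D_t^2)$ take at most $(m+1)^k$ values each. Apply (16) to each pair of their level sets. Since a value times its probability is at most the mean,

$$E\big[\phi(D^1)^\theta\psi(D^2)^{\theta'}\big]^m\le(m+1)^{2k}\,E[\phi(D^1)]^{m\theta}\,E[\psi(D^2)]^{m\theta'}.$$

Taking $m$th roots and letting $m\to\infty$ proves (3) for simple functions. Monotone convergence extends it to bounded Borel functions. Thus $\lambda=\theta+\theta'\le\lambda_{12}^*$, a contradiction. ∎

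The second lemma turns a rectangle into a system in which communication helps.

**Lemma 4 (Gain from Coordination).** *There is $c>0$, depending only on $P_D$, such that $\delta_{\mathcal D}(\alpha)\ge cq$ for every $\alpha\in(0,1]$ and every rectangle with $p_1,p_2\le\alpha/2$.*

*Proof.* Assume $q>0$. Since the marginals are not point masses, we can fix $k$ and sets $C_i\subseteq W_i^k$ with probabilities $\epsilon_i\in(0,\frac13]$, for $i=1,2$. Divide time into block 0 of length $m$, blocks 1 and 2 of length $k$, one decision step, and blocks 3 and 4 of length $k$. For $i>2$, let $g_i\equiv0$.

The state of subsystem $i\in\{1,2\}$ records only the time, its decision, and its own disturbances in blocks $0$, $i$, and $i+2$. The subsystem is *alerted* if these disturbances lie in $B_i$ in block 0 and in $C_i$ in block $i$. Its cost is zero before the final time, and its final cost is as follows.

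- If it is not alerted, then $G_i=0$.
- If it is alerted and decides to *release*, then $G_i=1$.
- If it is alerted and decides to *hold*, then $G_i=2/(3\epsilon_i)$ when its disturbances in block $i+2$ lie in $C_i$, and $G_i=0$ otherwise.

Given the history through the decision step, the mean of $G$ is:

| Alerted | Decisions | Conditional mean of $G$ |
|---|---|---|
| one | hold | $2/3$ |
| one | release | $1$ |
| both | both hold | $\frac43-\frac23\min(\epsilon_1,\epsilon_2)\in[\frac{10}9,\frac43]$ |
| both | only $i$ holds | $\frac53-\epsilon_i\ge\frac43$ |
| both | both release | $1$ |

The expected number of alerts is $p_1\epsilon_1+p_2\epsilon_2\le\alpha/3$. Hence $P(G>0)\le\alpha/3$ under every policy. Let $e_0$ be the mean of $G$ when both subsystems always hold, so that $0<e_0\le2\alpha/9$. Both subsystems are alerted with probability $\eta:=q\epsilon_1\epsilon_2\le\alpha/6$. The centralized policy that releases exactly when both are alerted has

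$$E[G]\le e_0-\frac\eta9\le e_0\Big(1-\frac{\eta}{2\alpha}\Big).\tag{17}$$

Now take a decentralized policy, and let $\mathcal E$ be the event that subsystem 1 is alerted and releases. Compare the policy with always holding. Outside $\mathcal E$, it gains nothing. On $\mathcal E$, it gains at most $1/3$ if subsystem 2 is alerted, and it loses $1/3$ otherwise. The event $\mathcal E$ is independent of the disturbances in block 2, so

$$P(\mathcal E\cap\{\text{subsystem 2 is alerted}\})\le\epsilon_2P(\mathcal E)\le P(\mathcal E)/3.$$

Therefore $E[G]\ge e_0$, and (2) gives $R_\alpha^{\rm dec}(x)=e_0/\alpha$ at the initial state $x$.

For $0\le\delta<\eta/2$, (2) and (17) give $R_{\alpha-\delta}^*(x)<e_0/\alpha$. With $r=R_{\alpha-\delta}^*(x)$, the state $x$ lies in $\mathcal S_{\alpha-\delta}^r$ but not in $\mathcal D_\alpha^r$. The lemma follows with $c=\epsilon_1\epsilon_2/2$. ∎

*Proof of Theorem 2.* For $1<\lambda<\lambda^*$, Assumption 1 holds with $\Delta=n-1$, so Theorem 1 gives $\delta_{\mathcal U}(\alpha)=O(\alpha^\lambda)$. If $\lambda^*=1$, we use $\delta_{\mathcal U}(\alpha)\le\alpha$ instead.

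For the lower bound, relabel the subsystems so that $\lambda_{12}^*=\lambda^*$, and let $\lambda>\lambda^*$. Take the rectangle of Lemma 3, and put $p:=\max(p_1,p_2)$. Since $p^\lambda<q\le p$, we have $0<p<1$. Let $\ell$ be the least positive integer with $p^\ell\le\alpha/2$, so that $p^\ell>p\alpha/2$. Applying Lemma 4 to the concatenation of $\ell$ copies gives

$$\delta_{\mathcal D}(\alpha)\ge cq^\ell\ge c\,(p\alpha/2)^\lambda.\tag{18}$$

Letting $\lambda$ tend to $\lambda^*$ in the two bounds proves (15).

If two components share an event, label them 1 and 2. The event gives a rectangle with $q=p_1=p_2\in(0,1)$, so (18) holds with $\lambda=1$.

Finally, suppose that the components are pairwise independent. Theorem 1 gives $\delta_{\mathcal U}(\alpha)\le\alpha^2$. For $i=1,2$, fix a subset of $W_i$ with probability $c_i\in(0,1)$. Requiring it to occur at a suitable number of time steps gives an event with probability $p_i\in(c_i\alpha/2,\alpha/2]$. The resulting rectangle has $q\ge c_1c_2\alpha^2/4$, and Lemma 4 applies. ∎

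### B. A Computational Limit

Theorem 2 leaves open that an efficient centralized method could be more accurate. We rule this out under ETH, which asserts that for some $c>0$, no algorithm decides 3-SAT with $m$ clauses in time $O(2^{cm})$.

A *finite instance* consists of a decoupled system with finite spaces and mutually independent disturbances, an initial state $x$, and a rational threshold $r$. The subsystems are listed as tables with rational entries, and $T$ is written in unary. For fixed $\alpha$, let $\mathrm{Gap}_\alpha(c)$ be the problem of distinguishing finite instances with $x\in\mathcal S_{\alpha-c\alpha^2}^r$ from those with $x\notin\mathcal S_\alpha^r$.

**Theorem 3 (Optimal Order in Polynomial Time).** *Fix a rational $\alpha\in(0,\frac1{20}]$. Then $\mathrm{Gap}_\alpha(1)$ can be solved in polynomial time. Under ETH, $\mathrm{Gap}_\alpha(\frac1{400})$ cannot, even if every $g_i$ takes values in $\{0,1,2\}$.*

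The proof is in the Appendix. Three cost values are the fewest possible here. With two values, the problem reduces to probabilistic safety, which factorizes exactly.

## V. Examples

We evaluate the guarantee (7) for many-unit versions of the two applications in [1]. The numbers below are proved bounds, and no simulation is involved. Any error from discretizing (4) is additional.

### A. Temperature Systems

Consider $n$ thermostatically controlled loads with independent disturbances, each following the model of [1, Sec. V-A]. The cost $G$ is the largest temperature violation over all loads and times. That model uses 51 grid points per load, so the methods of [1] and [2] require at least $51^n$ grid points. For identical loads, (4) is a single two-dimensional DP. Theorem 1 applies with $\beta=\alpha-\alpha^2$ for every $n$.

### B. Stormwater Systems

Consider $n$ tanks along a line, each with its own valve and a bounded surcharge cost. Unlike the two tanks in [1, Sec. V-B], they are not connected by pipes. The runoff into tank $i$ is $D_t^i=h_i(N_t^i)$, where $h_i$ is any Borel function. The vectors $N_t$ are Gaussian and independent over time, with correlations $4^{-|i-j|}$ between sites.

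Applying a function to each component preserves (3). We may therefore take $\lambda=8/5$ and $2-\lambda_{ij}=2/(4^{|i-j|}+1)$. Since

$$\sum_{j\ne i}(2-\lambda_{ij})\le4\Big(\frac15+\frac1{12}\Big)<3(2-\lambda),$$

Assumption 1 holds with $\Delta=3$. Hence $\beta=\alpha-\alpha^2-5\alpha^{8/5}$.

**Table I.** The ratio $\beta/\alpha$, rounded down, for every $n$ and $T$.

| $\alpha$ | 0.05 | 0.01 | 0.005 | 0.001 |
|---|---|---|---|---|
| Temperature systems | 0.95 | 0.99 | 0.995 | 0.999 |
| Stormwater systems | 0.12 | 0.67 | 0.78 | 0.91 |

## VI. Concluding Remarks

For decoupled systems, subsystem DPs determine risk-sensitive safe sets up to a change in the risk-sensitivity level. Hypercontractivity of the disturbances gives the exact worst-case exponent of that change. For independent disturbances the change is at most $\alpha^2$, and under ETH this order is the best possible in polynomial time.

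We have not determined the best constant in front of $\alpha^2$. The results also do not cover shared actuators or subsystems that feed into one another. Theorem 2 shows that a common disturbance alone can cause a constant relative loss, so an asymptotically exact theory for coupled networks will need further structure.

## Appendix

We use a result of Dinur and Manurangsi [16, Thm. 1]. An instance of *2-CSP on a complete graph* has $n$ variables, a finite label set $\Gamma$, and a constraint $C_{ij}\subseteq\Gamma^2$ for each $i<j$. Its value is the largest fraction of constraints satisfied by a labeling. Under ETH, for every constant $\epsilon>0$, no polynomial-time algorithm distinguishes value 1 from value less than $2^{(\log n)^{1/2+\epsilon}}/n$.

For $\epsilon=1/4$, this bound tends to zero as $n\to\infty$. Instances with bounded $n$ can be solved by enumeration. Hence it is also hard to distinguish value 1 from value at most $1/44$ when $n\ge40$.

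*Proof of Theorem 3.* **Algorithm.** By Theorem 1, testing whether $\hat R_\alpha(x)\le r$ solves $\mathrm{Gap}_\alpha(1)$. Let $\mathcal Z$ be the union of the ranges of the $g_i$. For fixed subsystem policies, the function

$$s\mapsto s+\frac1\alpha\sum_iE[(G_i-s)^+]$$

is piecewise affine with breakpoints in $\mathcal Z$. It is non-increasing to the left of $\mathcal Z$ and increasing to the right. The infimum in (6) may therefore be restricted to $s\in\mathcal Z$. Running (4) for $z\in\mathcal Z$ takes $O(T|\mathcal Z|\sum_i|S_i||A_i||W_i|)$ operations on rationals of polynomial length.

**Reduction.** Given a 2-CSP instance with $n\ge40$, create one subsystem per variable, and put $\mu:=\alpha/2\le1/40$. At time 0, each subsystem chooses a label. It then becomes *active* with probability $\mu/n$. Inactive subsystems have cost zero.

The rest of the horizon consists of consecutive *slots* of two time steps each. There is one slot for every tuple $(i,j,a,b)$ with $i<j$ and $(a,b)\in C_{ij}$. It is open to subsystem $i$ if its label is $a$, to subsystem $j$ if its label is $b$, and to no other subsystem. These slots are followed by one private slot per subsystem.

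An active subsystem enters exactly one slot. It may choose any slot that is open to it, and it is forced into its private slot if it has not entered earlier. Upon entry, it is *alerted* with probability $1/2$, and otherwise it finishes with cost 0. At the second step of the slot, an alerted subsystem releases or holds. Releasing costs 1. Holding costs 2 with probability $1/3$, and 0 otherwise. All random draws are independent.

The state of a subsystem consists of the time, the label, and one of a constant number of statuses. The instance thus has polynomial size.

Let $N$ be the number of active subsystems, and put $\nu_k:=P(N=k)$. Define

$$e_{\rm yes}:=\frac{\nu_1}3+\frac7{12}\nu_2+P(N\ge3),\qquad e_{\rm no}:=\frac{\nu_1}3+\frac{43}{72}\nu_2.$$

**Value 1.** Choose a satisfying labeling. If $N=1$, the active subsystem holds when alerted, which gives mean cost $1/3$. If $N=2$, the two active subsystems enter their common slot. They release if both are alerted and hold otherwise, which gives mean cost

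$$\frac12\cdot\frac23+\frac14\cdot1=\frac7{12}.$$

If $N\ge3$, all alerted subsystems release, so $G\le1$. This policy has $E[G]\le e_{\rm yes}$.

**Value at most $1/44$.** Consider any policy. An active subsystem that has not yet entered a slot has conditional mean cost at least $1/3$. Hence $E[G\mid N=1]\ge1/3$.

Suppose that $N=2$ and that the labels of the active pair violate their constraint. The pair has no common slot, so one subsystem finishes before the other enters. If the first finishes with cost $z$, the conditional mean of $G$ is at least $z\vee\frac13$. When the first is alerted, releasing thus gives a mean of at least 1, and holding gives at least $\frac13\cdot2+\frac23\cdot\frac13=\frac89$. The mean of $G$ for such a pair is therefore at least

$$\frac12\cdot\frac13+\frac12\cdot\frac89=\frac{11}{18}.$$

Labels are chosen before activation. Given the labels and $N=2$, the active pair is uniformly distributed, so it violates its constraint with probability at least $43/44$. Since $\frac{43}{44}\cdot\frac{11}{18}=\frac{43}{72}$, every policy has $E[G]\ge e_{\rm no}$.

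**Size of the gap.** Since $N$ is binomial with mean $\mu$,

$$\nu_2\ge\frac{\mu^2}2\Big(1-\frac1n\Big)(1-\mu)\ge0.475\,\mu^2,\qquad P(N\ge3)\le\frac{\mu^3}6\le\frac{\mu^2}{240}.$$

It follows that

$$e_{\rm no}-e_{\rm yes}=\frac{\nu_2}{72}-P(N\ge3)\ge\frac{\mu^2}{500}.$$

Also, $e_{\rm no}\le(\nu_1+2\nu_2)/3\le\mu/3$. Therefore

$$\frac{e_{\rm yes}}{e_{\rm no}}\le1-\frac{3\mu}{500}<1-\frac{\alpha}{400}.$$

Put $\beta':=\alpha-\alpha^2/400$ and $r:=e_{\rm yes}/\beta'$, which is a rational of polynomial length. Under every policy, $P(G>0)\le\mu\le\beta'$, so (2) applies at both levels $\beta'$ and $\alpha$. If the value is 1, then $R_{\beta'}^*(x)\le r$. If the value is at most $1/44$, then $R_\alpha^*(x)\ge e_{\rm no}/\alpha>r$. A polynomial-time algorithm for $\mathrm{Gap}_\alpha(\frac1{400})$ would distinguish these cases, contradicting ETH. ∎
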